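# A short proof of the symmetry theorem for complex/real reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bect, Georg, Römer and Schöps describe real Hilbert spaces of complex-valued functions by a kernel and a pseudo-kernel. Their interpolation method for frequency responses rests on a theorem that characterizes the spaces whose elements are conjugate symmetric. We give a short proof of this theorem in its full generality. The symmetric functions form the fixed space of a conjugation, and the two components of a kernel function with respect to this conjugation represent the real and imaginary parts of point evaluation. Only the Riesz and Moore–Aronszajn theorems are used. We also prove the accompanying theorems on admissible kernel pairs and on interpolation by elementary arguments.

**Key words.** Reproducing kernel, pseudo-kernel, conjugation, minimum norm interpolation, frequency response function

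**AMS subject classifications.** 46E22, 41A05

## 1. Introduction

Consider a stable, linear, time-invariant system with real impulse response $h$. Its transfer function satisfies

$$
f(s)=\int_0^\infty h(\tau)e^{-s\tau}\,\mathrm d\tau,\qquad f(\bar s)=\overline{f(s)}. \tag{1.1}
$$

An interpolant built from samples of $f$ should have the same symmetry. Multiplication by $\mathrm i$ destroys it, so the natural approximation spaces are vector spaces over $\mathbb R$ whose elements take values in $\mathbb C$. Two kernels are needed to describe such a space.

Pairs of kernels are familiar in signal processing. Picinbono [11] characterized the possible pseudo-covariance matrices of a random vector with a given invertible covariance, and Boloix-Tortosa et al. [3] used a kernel and a pseudo-kernel for regression. For transfer functions, Lataire and Chen [8] obtained the pseudo-kernel associated with (1.1) for a particular class of kernels. Devonport, Seiler and Arcak [4, Lemma 2.2] construct conjugate-symmetric Gaussian processes with a prescribed covariance by symmetrizing proper ones.

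The corresponding function spaces, called complex/real reproducing kernel Hilbert spaces (RKHSs), were introduced by Bect, Georg, Römer and Schöps [2]. The central result for their method is [2, Theorem 2.15]. For any set with an involution, it determines which kernels belong to a space of symmetric functions, proves that this space is unique, and identifies the space and its pseudo-kernel. We know of no proof other than the original one.

In this paper we simplify that proof by reversing its order. The original first computes the evaluation kernels of the symmetric space $H$, and treats the decomposition $H_{\mathbb C}=H\oplus\mathrm iH$ of the ambient complex RKHS last. We obtain the decomposition first, from the uniqueness of an RKHS with a given kernel. The complex kernel of $H$ can then be read off in one line. This also replaces an incorrect step in the original argument (Remark 2.8). The other three theorems of [2] on complex/real RKHSs are proved here as well. All four statements are due to [2], and no result of that paper is used in our proofs.

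Section 2 contains the definitions, the statements and a comparison with earlier arguments, and Section 3 concludes. The proofs are collected in Appendix A. The complete proof of the main result, Theorem 2.6, consists of Sections A.1 and A.4.

## 2. Complex/real RKHSs

Throughout, $\mathbb S$ is a non-empty set, and inner products are linear in their first argument. A bar denotes complex conjugation, taken entrywise for matrices, and $x^{\mathrm H}$ is the conjugate transpose of $x$. For a function $k$ on $\mathbb S\times\mathbb S$ we write $k_t=k(\cdot,t)$.

We call $k$ *Hermitian* if $k(s,t)=\overline{k(t,s)}$. A Hermitian $k$ is *positive definite* if all matrices $(k(s_i,s_j))_{i,j}$ are positive semi-definite, and *strictly* so if they are also invertible whenever the points are distinct. We use the following classical result [1, 10].

**Theorem 2.1 (Moore–Aronszajn).** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $k:\mathbb S\times\mathbb S\to\mathbb K$ be Hermitian and positive definite. There is exactly one Hilbert space over $\mathbb K$ of functions $\mathbb S\to\mathbb K$ that contains every $k_t$ and satisfies $f(t)=\langle f,k_t\rangle$ for all its elements $f$ and all $t\in\mathbb S$.*

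### 2.1. Kernel pairs and interpolation

**Definition 2.2** (see [2, Definitions 2.5 and 2.10]). A *complex/real RKHS* is a real Hilbert space $H$ of functions $\mathbb S\to\mathbb C$ on which point evaluations are continuous. By the Riesz theorem, for each $t\in\mathbb S$ there are unique $u_t,v_t\in H$ with

$$
f(t)=\langle f,u_t\rangle+\mathrm i\langle f,v_t\rangle,\qquad f\in H. \tag{2.1}
$$

The *complex kernel* $k$ and the *pseudo-kernel* $c$ of $H$ are given by

$$
k_t=u_t-\mathrm iv_t,\qquad c_t=u_t+\mathrm iv_t. \tag{2.2}
$$

In [2], the functions $u_t$ and $v_t$ are written $\varphi_{\mathrm R}(\cdot,t)$ and $\varphi_{\mathrm I}(\cdot,t)$.

**Proposition 2.3.** *The kernel $k$ is Hermitian, $c$ is symmetric, and the pair $(k,c)$ determines $H$ together with its inner product.*

The next two theorems are not needed for the main result. Given $s_1,\dots,s_n\in\mathbb S$, put $K=(k(s_i,s_j))_{i,j}$ and $C=(c(s_i,s_j))_{i,j}$.

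**Theorem 2.4 (Admissible pairs; [2, Theorem 2.13]).** *Two functions $k,c:\mathbb S\times\mathbb S\to\mathbb C$ are the complex kernel and pseudo-kernel of a complex/real RKHS if and only if the following conditions hold, the last two for every finite family of points:*

- *(a) $k$ is Hermitian and positive definite;*
- *(b) $c$ is symmetric;*
- *(c) $\ker K\subseteq\ker\bar C$;*
- *(d) if $K$ is invertible, then $\bar K-\bar CK^{-1}C$ is positive semi-definite.*

*The space is then unique.*

**Theorem 2.5 (Interpolation; [2, Theorem 2.14]).** *Let $H$ be a complex/real RKHS with kernel pair $(k,c)$, and let $y\in\mathbb C^n$. Some element of $H$ takes the values $y_1,\dots,y_n$ at $s_1,\dots,s_n$ if and only if*

$$
K\gamma+C\bar\gamma=y \tag{2.3}
$$

*has a solution $\gamma\in\mathbb C^n$. Every solution gives the unique interpolant of least norm, namely*

$$
g_\gamma=\sum_{j=1}^n\bigl(\gamma_jk_{s_j}+\bar\gamma_jc_{s_j}\bigr). \tag{2.4}
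$$

### 2.2. Spaces with a symmetry condition

Let $s\mapsto s^*$ be an involution of $\mathbb S$. We call a function $f:\mathbb S\to\mathbb C$ *symmetric* if $f(s^*)=\overline{f(s)}$ for all $s$.

**Theorem 2.6 (Main theorem; [2, Theorem 2.15]).** *Let $k$ be a Hermitian positive definite kernel on $\mathbb S$, with complex RKHS $(H_{\mathbb C},\langle\cdot,\cdot\rangle_{\mathbb C})$. The following are equivalent:*

- *(i) $k$ is the complex kernel of a complex/real RKHS consisting of symmetric functions;*
- *(ii) some complex/real RKHS has complex kernel $k$ and pseudo-kernel $c(s,t)=k(s,t^*)$;*
- *(iii) $k(s,t^*)=k(t,s^*)$ for all $s,t\in\mathbb S$.*

*In that case the spaces in (i) and (ii) are unique and equal. This space $H$ satisfies*

$$
H=\{f\in H_{\mathbb C}: f\text{ is symmetric}\},\qquad H_{\mathbb C}=H\oplus\mathrm iH,
$$

*and $\langle f,g\rangle=\Re\langle f,g\rangle_{\mathbb C}=\langle f,g\rangle_{\mathbb C}$ for all $f,g\in H$.*

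For illustration, take the half-plane $\Re s>-\alpha$ with $s^*=\bar s$, and its Szegö kernel

$$
k(s,t)=\frac1{2\pi(2\alpha+s+\bar t)}. \tag{2.5}
$$

Condition (iii) is evident. Hence the symmetric functions of the associated Hardy space have the pseudo-kernel $1/(2\pi(2\alpha+s+t))$, which is the one used in the algorithm of [2].

**Theorem 2.7 (Symmetric interpolation; [2, Theorem 2.16]).** *Let $k$ be strictly positive definite and satisfy (iii), and let $c(s,t)=k(s,t^*)$. For distinct $s_1,\dots,s_n$, put*

$$
E=\{z\in\mathbb C^n: z_j=\bar z_i\text{ whenever }s_j=s_i^*\}.
$$

*Then (2.3) is solvable if and only if $y\in E$, and in that case exactly one solution lies in $E$.*

### 2.3. Relation to earlier proofs

The substantial implication in Theorem 2.6 is (iii) ⇒ (i). In [2], the space $H_{\mathbb C}$ is first regarded as a complex/real RKHS, with kernel pair $(2k,0)$. Its two evaluation kernels are then symmetrized, shown to represent evaluation in $H$, and recombined. The decomposition of $H_{\mathbb C}$ is left to a further argument about closed spans.

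Here one observation replaces these steps. The inner product of $H_{\mathbb C}$ is already real on $H$, so writing $k_t=a-\mathrm ib$ with $a,b\in H$ turns the usual reproducing property into (2.1). The implication (i) ⇒ (ii) follows directly from the uniqueness in (2.1), without the family of test functions used in [2]. The immediate step (ii) ⇒ (iii) is unchanged.

The tools are standard. For conjugations on Hilbert spaces see Garcia and Putinar [6]. Comparing reproducing kernels to show that $f\mapsto\overline{f(\,\cdot^{\,*})}$ is an isometry is a known device, used for example by Kobayashi [7, Section 2.5] in a holomorphic setting. Fixed spaces of such maps are studied by Neeb, Ørsted and Ólafsson [9, Section 2.2.2]. For the trivial involution, the argument reduces to the familiar relation between a real RKHS and its complexification [10]. Our contribution is to apply these tools to the pair (2.2).

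For Theorem 2.4 we keep from [2] the passage to a real kernel on two copies of $\mathbb S$. The random processes, the appeal to [11] and the block factorization of singular matrices are replaced by completing a square and deleting a point. The Schur complement condition is Picinbono's, and the passage from a quadratic to a bilinear inequality is classical; see FitzGerald and Horn [5]. Theorem 2.5 follows by the usual projection argument. For Theorem 2.7, a dimension count replaces the enlargement of the data set and the explicit construction of coefficients in [2].

**Remark 2.8.** In the arXiv version of [2], the last paragraph of the proof of Theorem 2.15 derives $H_{\mathbb C}=H\oplus\mathrm iH$ from the claim that the closed real span of the $k_t$ lies in $H$. This claim is false in general. By (A.4) below, $k_t$ is symmetric only when $k_t=k_{t^*}$, and for the kernel (2.5) this forces $t$ to be real. The statement of the theorem is unaffected.

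## 3. Conclusion

A complex/real RKHS of symmetric functions is the fixed space of a conjugation on the complex RKHS with the same kernel. The representers $u_t$ and $-v_t$ are the real and imaginary components of $k_t$ for this conjugation, and $c_t$ is the conjugate of $k_t$. This accounts for every assertion of the symmetry theorem, with no assumption of strict positivity or of a topology on the underlying set.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.3

Evaluating $u_t$ and $v_t$ at $s$ by (2.1) gives

$$
\begin{aligned}
k(s,t)&=\langle u_t,u_s\rangle+\langle v_t,v_s\rangle+\mathrm i\bigl(\langle u_t,v_s\rangle-\langle v_t,u_s\rangle\bigr),\\
c(s,t)&=\langle u_t,u_s\rangle-\langle v_t,v_s\rangle+\mathrm i\bigl(\langle u_t,v_s\rangle+\langle v_t,u_s\rangle\bigr).
\end{aligned}
$$

Thus $k$ is Hermitian and $c$ is symmetric.

By (2.2), the pair $(k,c)$ determines the functions $u_t,v_t$. By (2.1), it also determines the inner product on their real span $H_0$. This span is dense, because a function orthogonal to it vanishes everywhere. Hence $H$ consists of the pointwise limits of Cauchy sequences in $H_0$, and the norm of such a limit is the limit of the norms. ∎

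### A.2. Proof of Theorem 2.4

By Proposition 2.3, uniqueness holds, and in both directions we may assume that $k$ is Hermitian and $c$ is symmetric. For a finite family of points, set

$$
Q(x)=x^{\mathrm H}Kx+\Re\,(x^{\mathrm H}C\bar x),\qquad x\in\mathbb C^n.
$$

*Step 1: the space exists if and only if $Q\ge0$ for every family.* If $H$ exists, then (2.1) and (2.2) show that the function (2.4) satisfies

$$
g_\gamma=2\sum_j\bigl(\Re\gamma_j\,u_{s_j}+\Im\gamma_j\,v_{s_j}\bigr)\in H,\qquad
\langle f,g_\gamma\rangle=2\Re\sum_j\bar\gamma_jf(s_j) \tag{A.1}
$$

for all $f\in H$. Its vector of values at the points is $K\gamma+C\bar\gamma$, so

$$
0\le\|g_\gamma\|^2=2\Re\,\gamma^{\mathrm H}(K\gamma+C\bar\gamma)=2Q(\gamma). \tag{A.2}
$$

Conversely, suppose that $Q\ge0$ for every family. Define a real symmetric kernel on $\mathbb S\times\{1,\mathrm i\}$ by

$$
\kappa\bigl((s,a),(t,b)\bigr)=\tfrac12\Re\bigl(\bar ab\,k(s,t)+\bar a\bar b\,c(s,t)\bigr).
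$$

With real coefficients $\alpha_j$ at $(s_j,1)$ and $\beta_j$ at $(s_j,\mathrm i)$, its quadratic form equals $\frac12Q(\alpha+\mathrm i\beta)\ge0$. So $\kappa$ has a real RKHS by Theorem 2.1. Identify each element $F$ of this space with the complex function $F(\cdot,1)+\mathrm iF(\cdot,\mathrm i)$. This gives a complex/real RKHS, in which $\kappa(\cdot,(t,b))$ becomes $\frac12(bk_t+\bar bc_t)$. Therefore $u_t=\frac12(k_t+c_t)$ and $v_t=\frac{\mathrm i}2(k_t-c_t)$, which is (2.2).

*Step 2: $Q\ge0$ for every family if and only if (a), (c) and (d) hold.* Put

$$
B(x,y)=x^{\mathrm H}Kx+y^{\mathrm H}Ky+2\Re\,(x^{\mathrm H}C\bar y).
$$

We have $B(x,x)=2Q(x)$ and, since $C$ is symmetric, $2B(x,y)=Q(x+y)+Q(\mathrm i(x-y))$. Thus $Q\ge0$ if and only if $B\ge0$. When $K$ is invertible, completing the square gives

$$
B(x,y)=w^{\mathrm H}Kw+\bar y^{\mathrm H}\bigl(\bar K-\bar CK^{-1}C\bigr)\bar y,\qquad w=x+K^{-1}C\bar y. \tag{A.3}
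$$

Suppose that $B\ge0$. Taking $y=0$ gives (a), and choosing $x$ so that $w=0$ gives (d). If $Kx=0$, then $B(\lambda x,y)=y^{\mathrm H}Ky+2\Re(\bar\lambda x^{\mathrm H}C\bar y)$ is nonnegative for all $\lambda\in\mathbb C$ and all $y$. This forces $x^{\mathrm H}C=0$, that is, $\bar Cx=0$, which is (c).

Conversely, assume (a)–(d) and use induction on $n$, the empty family being trivial. If $K$ is invertible, (A.3) gives $B\ge0$. Otherwise choose $z\ne0$ with $Kz=0$. By (b) and (c), $C\bar z=0$ and $z^{\mathrm H}C=0$, so $Q(x)=Q(x+\lambda z)$ for all $\lambda\in\mathbb C$. Choose $\lambda$ so that one coordinate of $x+\lambda z$ vanishes. Then $Q(x)$ is a value of the form associated with the other $n-1$ points, and is nonnegative. ∎

### A.3. Proof of Theorem 2.5

By (A.1), the functions $g_\gamma$ form a finite-dimensional subspace $V$ of $H$, and $V^\perp$ consists of the functions that vanish at $s_1,\dots,s_n$. Hence the orthogonal projection of an interpolant onto $V$ is again an interpolant. Moreover, $g_\gamma$ interpolates exactly when (2.3) holds. In that case, every interpolant $f$ has $f-g_\gamma\in V^\perp$, so $\|f\|^2=\|g_\gamma\|^2+\|f-g_\gamma\|^2$. ∎

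### A.4. Proof of Theorem 2.6

*(i) ⇒ (ii).* In a space of symmetric functions, (2.1) gives $f(t^*)=\langle f,u_t\rangle-\mathrm i\langle f,v_t\rangle$ for every $f$. Hence $u_{t^*}=u_t$ and $v_{t^*}=-v_t$, and so $c_t=k_{t^*}$. Thus the same space satisfies (ii).

*(ii) ⇒ (iii).* A pseudo-kernel is symmetric, by Proposition 2.3.

*(iii) ⇒ (i).* For $f:\mathbb S\to\mathbb C$, put $(Jf)(s)=\overline{f(s^*)}$. The map $J$ is a conjugate-linear involution whose fixed points are the symmetric functions. Since $(Jk_t)(s)=k(t,s^*)$, condition (iii) reads

$$
Jk_t=k_{t^*}. \tag{A.4}
$$

Make $JH_{\mathbb C}$ a complex Hilbert space by setting $\langle Jf,Jg\rangle'=\langle g,f\rangle_{\mathbb C}$. It contains $k_t=Jk_{t^*}$, and

$$
\langle Jf,k_t\rangle'=\langle k_{t^*},f\rangle_{\mathbb C}=\overline{f(t^*)}=(Jf)(t).
$$

By the uniqueness in Theorem 2.1, $JH_{\mathbb C}=H_{\mathbb C}$ and $\langle Jf,Jg\rangle_{\mathbb C}=\langle g,f\rangle_{\mathbb C}$.

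It follows that $\langle\cdot,\cdot\rangle_{\mathbb C}$ is real on the closed real subspace $H=\{f\in H_{\mathbb C}:Jf=f\}$, and makes it a complex/real RKHS. Moreover, $H_{\mathbb C}=H\oplus\mathrm iH$, because $J=-\mathrm{id}$ on $\mathrm iH$ and

$$
f=\frac{f+Jf}2+\mathrm i\,\frac{f-Jf}{2\mathrm i},
$$

where both fractions lie in $H$. Now write $k_t=a-\mathrm ib$ with $a,b\in H$. For $f\in H$,

$$
f(t)=\langle f,k_t\rangle_{\mathbb C}=\langle f,a\rangle+\mathrm i\langle f,b\rangle.
$$

Comparison with (2.1) gives $a=u_t$ and $b=v_t$. So the complex kernel of $H$ is $k$, which proves (i).

*Remaining assertions.* Every space as in (i), including $H$, is also as in (ii). By Proposition 2.3 there is at most one space as in (ii). All these spaces therefore equal $H$, whose stated properties were established above. ∎

### A.5. Proof of Theorem 2.7

Let $H$ be the space of Theorem 2.6, and put $L\gamma=K\gamma+C\bar\gamma$. This is the vector of values of the symmetric function $g_\gamma\in H$, so the real-linear map $L$ sends $\mathbb C^n$ into $E$. Since $E$ is a finite-dimensional real vector space, it suffices to show that $L$ is injective on $E$.

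Let $\gamma\in E$ and $L\gamma=0$. By (A.2),

$$
0=g_\gamma=\sum_j\bigl(\gamma_jk_{s_j}+\bar\gamma_jk_{s_j^*}\bigr).
$$

The functions $k_t$, $t\in\mathbb S$, are linearly independent because $k$ is strictly positive definite. The coefficient of $k_{s_i}$ in this sum is $2\gamma_i$ if $s_i^*\in\{s_1,\dots,s_n\}$, and $\gamma_i$ otherwise. Hence $\gamma=0$. ∎
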